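# Generalized Linear Problems Are Linear Models in Their Least Squares Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares is a cheap substitute for fitting a generalized linear model, because the two population coefficient vectors are often nearly proportional. We show that the correspondence with the linear model extends to the whole sampling distribution. We consider smooth designs satisfying a log-Sobolev inequality, whose coordinates may be non-Gaussian and dependent. The response may be discrete and need not follow an index model. When $n\gg p\log n$, the joint law of the sample mean, the sample covariance matrix and the least squares estimator is mutually contiguous with its law under a linear model with Gaussian noise. Hence any procedure built on these statistics, convex or not, has the same high-probability behavior in the two models. We also identify this joint law up to a vanishing error in total variation. The result fails unless $n\gg p$, so the sample size requirement is optimal up to one logarithm.

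## 1 Introduction

A generalized linear problem asks for the minimizer $\beta^{\sf pop}$ of

$$\mathbb E\big[\Psi(\langle x,\beta\rangle)-y\langle x,\beta\rangle\big],\qquad \beta\in\mathbb R^p, \tag{1.1}$$

where $x$ is a centered covariate vector, $y$ is a response and $\Psi$ is convex. Logistic regression is the standard example. Erdogdu, Bayati and Dicker [EBD16] showed that for a class of non-Gaussian designs,

$$\beta^{\sf pop}\approx c_\Psi\,\beta^{\sf ols},\qquad \beta^{\sf ols}=\mathbb E[xx^T]^{-1}\mathbb E[xy]. \tag{1.2}$$

They proposed to solve (1.1) in the regime $n\gg p\gg1$ by rescaling the ordinary least squares (OLS) estimator, and asked for the regularized case to be pursued further.

Relation (1.2) concerns one population vector. Behind it lies a stronger idea, which goes back to Brillinger [Bri82]: a user of least squares may act as though the response were

$$y^{\sf lin}=\mathbb Ey+\langle x,\beta^{\sf ols}\rangle+\sigma\epsilon, \tag{1.3}$$

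where $\epsilon$ is standard normal and independent of $x$, and $\sigma^2$ is the variance of the true residual. The true residual is in general non-Gaussian, heteroscedastic and not conditionally centered. We ask whether the least squares statistics can detect any of this when they have about $p^2/2$ entries, possibly far more than $n$.

We obtain the following results.

1. If $n\gtrsim p\log n$, an event determined by the least squares statistics is unlikely under the true model if and only if it is unlikely under (1.3). The bound is non-asymptotic and covers every Borel set (Theorem 4.1).
2. We find the exact law of these statistics, up to $o(1)$ in total variation. It differs from the law under (1.3) by a mean correction and a covariance correction, both bounded independently of $p$ (Theorem 4.2). In particular, the sandwich normal approximation holds in total variation for the entire normalized OLS vector.
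3. We show that $n\gg p$ is necessary for this approximation (Proposition 4.4).
4. We deduce that every form of regularized least squares inherits its high-probability guarantees from the linear model, and we determine when the error in (1.2) is statistically negligible.

Section 1.1 reviews earlier work and Section 2 gives the assumptions. Section 3 explains the identity behind the proofs. The main theorems appear in Section 4 and their consequences in Section 5. Section 6 discusses limitations. The proofs are in the Appendix.

### 1.1 Related work

Proportionality of coefficients is due to Brillinger [Bri82] for Gaussian designs, and to Li and Duan [LD89] for designs with linear conditional means. Plan and Vershynin [PV16] bounded the error of the lasso under non-linear observations. The closest result to ours in spirit is that of Thrampoulidis, Abbasi and Hassibi [TAH15]. For Gaussian designs, single-index responses and convex penalties, they proved that the squared error of the generalized lasso has the same limit as under (1.3). Zhou et al. [ZKS+22] proved sharp generalization bounds for Gaussian multi-index models. These works allow $p\gtrsim n$, but they concern Gaussian designs and particular risk functionals. Our results concern non-Gaussian designs and all measurable functionals.

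The sandwich limit of OLS in fixed dimension is classical [Whi80]. Under misspecification, Berry–Esseen bounds are available for coordinates when $p=o(n^{1/2})$ [KRW20], and for a single bias-corrected contrast when $p=o(n^{2/3})$ [CKR23], up to logarithms. Those papers need only moment assumptions. We assume more, and control all events jointly with the sample covariance matrix. This cannot be done by a central limit theorem for the statistics: even a Wishart matrix is close to Gaussian in total variation only when $n\gg p^3$ [BDER16].

Several of our tools are borrowed. Rotating a few observations into each other is the collision mechanism of Kac's model [Kac56]. The bounds on Hoeffding components of symmetric statistics are those of [ES81]. Lemma B.1(a) is a quantitative form of the perturbation theory of [AS94], and Lemma B.5 follows the change-of-variables argument of [Ram74]. The main new ingredient is the recursion in Lemmas A.1 and A.2.

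## 2 Preliminaries and notation

Let $(y_i,x_i)$, $i\le n$, be independent copies of $(y,x)$, collected in $\mathbf y\in\mathbb R^n$ and $\mathbf X\in\mathbb R^{n\times p}$. A bar denotes a sample mean, and a tilde denotes subtraction of the sample mean. The *least squares statistics* are

$$\mathcal T=(\bar x,\ W,\ \tilde{\mathbf X}^T\mathbf y),\qquad W=\tilde{\mathbf X}^T\tilde{\mathbf X}.$$

They determine the OLS estimator $\hat\beta=W^{-1}\tilde{\mathbf X}^T\mathbf y$. Whitening $x$ acts bijectively on $\mathcal T$, so we take $\mathbb Ex=0$ and $\mathbb E[xx^T]=I$ without loss of generality. Write

$$\beta=\beta^{\sf ols},\qquad r=y-\mathbb Ey-\langle x,\beta\rangle,\qquad \sigma^2=\mathbb Er^2 .$$

Let $P$ be the law of $\mathcal T$, and let $P^{\sf lin}$ be its law when $y$ is replaced by (1.3). We make two assumptions, with a constant $K\ge1$.

**(A1)** The vector $x$ has a smooth density $e^{-V}$ with $\|\nabla^2V\|_{\rm op}\le K$, and $\operatorname{Ent}(f^2)\le K\,\mathbb E|\nabla f|^2$ for all smooth $f$.

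**(A2)** Given $x$, the response has a positive density $\pi(y\mid x)$ with respect to some fixed measure. This density is smooth in $x$, with $|\nabla_x\log\pi|\le K$ and $\|\nabla_x^2\log\pi\|_{\rm op}\le K$. Also $\mathbb Ee^{|y|/K}\le2$ and $\sigma^2\ge1/K$.

Assumption (A1) holds for smooth, strongly log-concave densities with bounded $\nabla^2V$. It also holds for independent coordinates, each of which is a bounded variable plus independent Gaussian noise of fixed variance [BGMZ18]. Assumption (A2) holds for logistic regression with bounded intercept and coefficient norm. More generally, it holds for binary responses whose log-odds have bounded mean, gradient and Hessian. No sparsity or spread condition is placed on $\beta$.

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|f\|_j=(\mathbb E|f|^j)^{1/j}$. Constants $C,c>0$ depend only on $K$ and on any indicated subscripts, and may change from line to line.

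## 3 A change in the response is a rotation of the design

We connect the two models by the path

$$y_t=\mathbb Ey+\langle x,\beta\rangle+r\cos t+\sigma\epsilon\sin t,\qquad 0\le t\le\pi/2. \tag{3.1}$$

The first two moments of $(y_t,x)$ do not depend on $t$. Let $P_t$ be the corresponding law of $\mathcal T$, so that $P_0=P$ and $P_{\pi/2}=P^{\sf lin}$. We cannot integrate by parts in a discrete response, and the following identity takes the place of that step.

**Proposition 3.1.** *Let $\Phi(\mathbf X,\mathbf y)$ be a differentiable function of $\mathcal T$. If $\Omega$ is an antisymmetric $n\times n$ matrix with $\Omega\mathbf 1=0$, then*

$$\langle\Omega\mathbf y,\nabla_{\mathbf y}\Phi\rangle=-\langle\Omega\mathbf X,\nabla_{\mathbf X}\Phi\rangle. \tag{3.2}$$

*Proof.* The orthogonal matrix $e^{\theta\Omega}$ fixes $\mathbf 1$, so applying it to both $\mathbf X$ and $\mathbf y$ preserves $\mathcal T$. Differentiate at $\theta=0$. ∎

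We use (3.2) twice. A rotation of all $n$ observations moves the derivative along (3.1) onto the design, where integration by parts is possible. This produces a score with terms of sizes $\sqrt n$ and $\sqrt p$. Rotations of four observations at a time then show that these large terms are almost orthogonal to every function of $\mathcal T$. Each use of the second argument leaves a smaller remainder of the same type, and about $\log n$ repetitions remove it.

## 4 Theoretical results

**Theorem 4.1.** *Assume (A1) and (A2). If $n\ge Cp\log(en)$, then for every Borel set $E$,*

$$P(E)\le C\Big(P^{\sf lin}(E)+\frac pn\Big)^c,\qquad P^{\sf lin}(E)\le C\Big(P(E)+\frac pn\Big)^c.$$

*In particular, $P$ and $P^{\sf lin}$ are mutually contiguous as $n\to\infty$.*

The two laws need not merge in total variation, even for $p=1$, because the sandwich variance can differ from $\sigma^2$. The next theorem describes the whole discrepancy. Let $q(x)$ be the coordinatewise $L^2$ projection of $rx$ onto the polynomials in $x$ of degree at most two, and put

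$$\zeta=\frac1{\sqrt n}\sum_{i=1}^nq(x_i),\qquad \Gamma=\operatorname{Cov}\big(rx-q(x)\big).$$

Note that $\zeta$ is centered and is a function of $(\bar x,W)$.

**Theorem 4.2.** *Assume (A1) and (A2). Then $\mathbb E|\zeta|^2\le C$, $|\Gamma-\sigma^2I|\le C$ and $\Gamma\succeq cI$. Along any sequence of models with fixed $K$ and $p\log(en)/n\to0$,*

$$d_{\rm TV}\Big(\big(\bar x,W,\hat\beta\big),\ \big(\bar x,W,\ \beta+W^{-1/2}(\zeta+\Gamma^{1/2}G)\big)\Big)\to0,$$

*where $G\sim{\sf N}(0,I_p)$ is independent of $\mathbf X$.*

The linear model corresponds to $\zeta=0$ and $\Gamma=\sigma^2I$. The noise $\sigma G$ has length about $\sigma\sqrt p$, whereas both corrections stay bounded.

**Corollary 4.3.** *Under the same conditions,*
$$d_{\rm TV}\big(W^{1/2}(\hat\beta-\beta),\ {\sf N}(0,\mathbb E[r^2xx^T])\big)\to0.$$

A condition of the form $n\gg p$ cannot be avoided, even when the response is independent of the covariates.

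**Proposition 4.4.** *Let the coordinates of $x$ be independent copies of a fixed variable that satisfies (A1) and has nonzero third moment. Let $y\sim{\rm Bernoulli}(1/4)$ be independent of $x$. Then $\zeta=0$, $\Gamma=\sigma^2I$, and for $n\ge3$,*
$$d_{\rm TV}(P,P^{\sf lin})\ge c'\min(1,p/n),$$
*where $c'>0$ depends only on the law of a coordinate. If $n\to\infty$ and $p/n\to\infty$, the distance tends to $1$.*

Thus Theorem 4.2 fails unless $p=o(n)$, and contiguity fails when $p\gg n$.

## 5 Regularization and conversion between models

In this section we assume the conditions of Theorem 4.2.

**Corollary 5.1.** *Let $L_n$ be any real measurable function of $\mathcal T$. Then $L_n$ converges in probability to a constant under the true model if and only if it converges to the same constant under (1.3).*

*Proof.* Apply Theorem 4.1 to the event that $L_n$ deviates from the constant by more than a fixed amount. ∎

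For any penalty $J$, the minimizers of $|\tilde{\mathbf y}-\tilde{\mathbf X}b|^2+J(b)$ depend only on $\mathcal T$. So do the iterates of forward selection and hard thresholding, and the posterior of Bayesian linear regression with a flat intercept prior and a given noise level. Their limiting errors and their thresholds for support recovery therefore transfer from the linear model with the same sample size and the same constants. This applies to failure as well as success.

**Corollary 5.2.** *The law $P$ is mutually contiguous with the law of $\mathcal T$ under the linear model with coefficients $\beta^{\sf pop}/c_\Psi$ and noise variance $\sigma^2$ if and only if*
$$n\,|\beta^{\sf ols}-\beta^{\sf pop}/c_\Psi|^2=O(1).$$

*Proof.* By Theorem 4.1 we may replace $P$ by $P^{\sf lin}$. Given $\mathbf X$, the two laws of $\hat\beta$ are then Gaussian with common covariance $\sigma^2W^{-1}$, and $\|W/n-I\|_{\rm op}\to0$ in probability. ∎

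**Corollary 5.3.** *Suppose two responses on the same design satisfy (A2) and have the same variance and the same covariance with $x$. Then their least squares statistics have mutually contiguous laws.*

*Proof.* They share the same $P^{\sf lin}$. ∎

For example, fit a logistic model with intercept to a binary response at the population level, and draw new labels from the fitted model. The normal equations say that $\mathbb Ey$ and $\mathbb E[xy]$ are unchanged. If the fitted parameter has bounded norm, no test based on $\mathcal T$ can consistently separate the misspecified labels from the well-specified ones.

## 6 Discussion

For smooth designs with $n\gg p\log n$, the heuristic (1.3) is correct for every high-probability statement about the least squares statistics, and Theorem 4.2 gives the correction needed for all other events.

Several limitations remain. A factor $\log n$ separates Theorem 4.2 from Proposition 4.4, and our proof of Theorem 4.2 gives no rate. The covariates must have a smooth density, so discrete designs are not covered. The bound on $\nabla_x\log\pi$ excludes the probit model and Poisson regression with the exponential link.

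## References

- [AS94] S. Aida and I. Shigekawa. Logarithmic Sobolev inequalities and spectral gaps: perturbation theory. *J. Funct. Anal.* 126, 1994.
- [BDER16] S. Bubeck, J. Ding, R. Eldan and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms* 49, 2016.
- [BGL14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
- [BGMZ18] J.-B. Bardet, N. Gozlan, F. Malrieu and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli* 24, 2018.
- [Bri82] D. Brillinger. A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 1982.
- [CKR23] W. Chang, A. Kuchibhotla and A. Rinaldo. Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$. arXiv:2307.00795.
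- [dlPM95] V. de la Peña and S. Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* 23, 1995.
- [EBD16] M. Erdogdu, M. Bayati and L. Dicker. Scalable approximations for generalized linear problems. arXiv:1611.06686.
- [ES81] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.
- [GLZ00] E. Giné, R. Latała and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000.
- [Kac56] M. Kac. Foundations of kinetic theory. *Proc. Third Berkeley Symposium*, 1956.
- [KRW20] A. Kuchibhotla, A. Rinaldo and L. Wasserman. Berry–Esseen bounds for projection parameters and partial correlations with increasing dimension. arXiv:2007.09751.
- [LD89] K.-C. Li and N. Duan. Regression analysis under link violation. *Ann. Statist.* 17, 1989.
- [PV16] Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory* 62, 2016.
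- [Ram74] R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.
- [Ste70] E. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory.* Princeton, 1970.
- [TAH15] C. Thrampoulidis, E. Abbasi and B. Hassibi. The LASSO with non-linear measurements is equivalent to one with linear measurements. arXiv:1506.02181.
- [Ver10] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- [Whi80] H. White. Using least squares to approximate unknown regression functions. *Internat. Econom. Rev.* 21, 1980.
- [ZKS+22] L. Zhou, F. Koehler, P. Sur, D. Sutherland and N. Srebro. A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models. arXiv:2210.12082.

## Appendix A. Proof of Main Results

Since $\mathcal T$ ignores shifts of $y$, take $\mathbb Ey=0$. Fix $t$ and define

$$\kappa^2=|\beta|^2\cos^2t+\sigma^2,\qquad u=\frac{y\cos t+\sigma\epsilon\sin t}\kappa,\qquad v=\frac{\sigma\epsilon\cos t-r\sin t}\kappa .$$

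Then $y_t=\kappa u+(1-\cos t)\langle x,\beta\rangle$ and $\partial_ty_t=\kappa v$. All bounds below are uniform in $t$.

A *row* is a pair $(x,\ell)$ with label $\ell=(y,\epsilon)$. Gradients act on $x$ with $\ell$ fixed. A subscript $i$ denotes evaluation at row $i$, and $\mathbb E_i$ averages over that row. We have $\mathbb Eu=0$ and $\mathbb Eu^2=1$. The vector $m=\mathbb E[ux]$ satisfies $|m|^2\le1-c$, and $\gamma=\nabla v$ is a constant vector with $|\gamma|\le C$.

Let $s=\nabla V-\nabla\log\pi$. For a vector field $b$, put $\delta b=\langle b,s\rangle-\operatorname{div}b$. Integration by parts gives

$$\mathbb E[f\,\delta b\mid\ell]=\mathbb E[\langle b,\nabla f\rangle\mid\ell].$$

For a field $B$ on $\mathbb R^{n\times p}$ with rows $B_i$, we write $\delta B=\sum_i\delta_iB_i$.

We use two subspaces of the $L^2$ space of one row:

- $\mathcal A$ is the span of $1$, $u$ and the coordinates of $x$.
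- $\mathcal Q$ is the span of all functions of $\ell$, the polynomials in $x$ of degree at most two, and the coordinates of $ux$.

Let $\Pi$ be the orthogonal projection onto $\mathcal Q$. Orthogonality and projection of vectors are meant coordinatewise. A direct calculation gives $v\perp\mathcal A$. Gradients of elements of $\mathcal Q$ have coordinates in $\mathcal A$, so

$$b\perp\mathcal A\quad\Longrightarrow\quad\delta b\perp\mathcal Q. \tag{A.1}$$

Define the weighted norms $\|f\|_w^2=\mathbb E[(1+u_1^2)|f|^2]$ and $\|b\|_*^2=\|b\|_w^2+\|\nabla b\|_w^2$, where a function of one row is evaluated at row 1. A function of several rows is *canonical* if it is centered in each of them separately. Finally, let

$$A(f)=\frac1{\sqrt n}\sum_i(f_i-\mathbb Ef),\qquad U(k)=\frac1n\sum_{i\ne j}k(i,j).$$

**Definition.** A function of the $n$ rows is *invariant* if it depends only on the labels and on $(\bar x,W,\tilde{\mathbf X}^T\mathbf u)$, and is bounded and smooth in $\mathbf X$ with bounded gradient.

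**Lemma A.1.** *Let $b\perp\mathcal A$ with $\|b\|_*<\infty$. There is a function $\mathcal K$ of rows $1,\dots,4$, linear in $b$, such that $\mathbb E_1\mathbb E_2\mathbb E_3\mathbb E_4[\mathcal K\Phi]=0$ for every invariant $\Phi$, and*

$$\mathcal K=(\delta b)_1+\mathcal N+\mathcal S_2+\mathcal S_3+\mathcal S_4+\mathcal R .$$

*The terms are linear in $b$ and have the following properties.*

1. *$\mathcal N$ is canonical in rows $1,2$ and orthogonal to $\mathcal Q$ in row 1, with $\|\mathcal N\|_w\le C\sqrt p\,\|b\|_*$.*
2. *$\mathcal S_j$ is canonical in rows $1,j$, with $\|\mathcal S_j\|_2\le C\|b\|_*$. If $b=vm$, then also $\|\mathcal S_j\|_4\le C$.*
3. *$\mathcal R$ has Hoeffding components of orders 3 and 4 only, with $\|\mathcal R\|_2\le C\sqrt p\,\|b\|_*$.*

*Proof.* Let $\Lambda$ be the antisymmetric $4\times4$ matrix with

$$\Lambda_{12}=u_3-u_4,\quad \Lambda_{13}=u_4-u_2,\quad \Lambda_{14}=u_2-u_3,$$
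$$\Lambda_{23}=u_1-u_4,\quad \Lambda_{24}=u_3-u_1,\quad \Lambda_{34}=u_1-u_2 .$$

It annihilates $(1,1,1,1)$ and $(u_1,\dots,u_4)$. By (3.2), $\sum_{i,j}\Lambda_{ij}\langle x_j,\nabla_i\Phi\rangle=0$ for every invariant $\Phi$.

Put $z=x-um$ and $D=(I-mm^T)^{-1}$. Then $\mathbb Ez=\mathbb E[uz]=0$ and $\mathbb E[Dzx^T]=I$. Define

$$\psi=u_3\langle b_1,Dz_2\rangle,\qquad \mathcal K=\sum_{i\ne j}\delta_i(\psi\Lambda_{ij}x_j).$$

Integration by parts gives the orthogonality to $\Phi$. By Lemma B.1(c), each summand has $L^2$ norm at most
$$C\big\|\Lambda_{ij}\,|x_j|\,(|\psi|+|\nabla_i\psi|)\big\|_2\le C\sqrt p\,\|b\|_* .$$
For $j\neq1$, the last bound follows by conditioning on row 1, since $\Lambda_{ij}$ is affine in $u_1$. For $j=1$ we use Lemma B.1(b) as well. Taking $\mathcal R$ to be the part of $\mathcal K$ of orders 3 and 4 proves property 3.

The operator $\mathbb E_i$ annihilates the range of $\delta_i$ and commutes with the other $\delta_j$. For $i\ne1$, the coordinates of $\sum_j\Lambda_{ij}x_j$ lie in $\mathcal A$ as functions of row 1. Hence $\mathbb E_1\mathcal K=0$, and every Hoeffding component of $\mathcal K$ involves row 1. In the same way,

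$$\mathbb E_2\mathcal K=u_3\big(\Lambda_{12}(\delta b)_1+\Lambda_{32}\langle b_1,s_3\rangle+\Lambda_{42}\langle b_1,s_4\rangle\big),$$
$$\mathbb E_3\mathbb E_4\mathcal K=\delta_1\big(\langle b_1,Dz_2\rangle z_2\big)-\delta_2\big(\langle b_1,Dz_2\rangle z_1\big).$$

The first formula shows that the component on $\{1\}$ is $(\delta b)_1$. It also gives property 2 for the components $\mathcal S_3$ and $\mathcal S_4$ on $\{1,3\}$ and $\{1,4\}$.

Let $M=Dzs^T-D$, a centered random matrix. By the second formula, the component on $\{1,2\}$ is $\mathcal N+\mathcal S_2$, where

$$\mathcal N=\delta_1\big((z_2z_2^TD-I)b_1\big)-\big\langle[(1-\Pi)(bx^T)]_1,M_2\big\rangle,$$
$$\mathcal S_2=u_1b_1^TM_2m-\big\langle[\Pi(bx^T)]_1,M_2\big\rangle .$$

Both are canonical, and $\mathcal N\perp\mathcal Q$ in row 1 by (A.1). For a fixed matrix $H$, we have $\langle H,M\rangle=\delta(H^TDz)$, and therefore $\|\langle H,M\rangle\|_2\le C|H|$. The bound on $\mathcal N$ now follows from Lemma B.1(b), Lemma B.1(c) and Lemma B.2(a). The $L^2$ bound on $\mathcal S_2$ follows from Lemma B.2(b).

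If $b=vm$, then $\mathcal S_2=u_1v_1m^TM_2m-m^TM_2[\Pi(vx)]_1$. This is bounded in $L^4$ by Lemma B.2(c). ∎

**Lemma A.2.** *Let $n\ge Cp\log(en)$, and let $\Phi$ be invariant and symmetric in the rows, with $\|\Phi\|_2\le1$. Let $d_k$ be the supremum of $\mathbb E[g\Phi]$ over canonical functions $g$ of rows $1,\dots,k$ that are orthogonal to $\mathcal Q$ in row 1 and satisfy $\|g\|_w\le1$. Then*

$$d_1\le Cn^{-1},\qquad d_2\le Cn^{-3/2}.$$

*Proof.* By symmetry and orthogonality, the Hoeffding component of $\Phi$ on any set of $k$ rows has norm at most $\nu_k=\binom nk^{-1/2}$. In particular, $d_k\le\nu_k$.

Take $g$ as in the statement. With rows $2,\dots,k$ fixed, Lemma B.3 writes $g=\delta_1b$ with $b\perp\mathcal A$. Apply Lemma A.1 to row 1 and three new rows. Every term is linear in $g$, so it remains centered in rows $2,\dots,k$. After relabeling and normalization, $\mathcal N$ is a competitor in the definition of $d_{k+1}$. Hence, for $k+3\le n/2$,

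$$d_k\le C_1\big(\sqrt p\,d_{k+1}+\nu_{k+1}+\sqrt p\,\nu_{k+2}\big).$$

Let $k_0=\lceil\log_2n\rceil+2$. Since $\nu_{k+2}^2/\nu_{k+1}^2=(k+2)/(n-k-1)$, the condition on $n$ gives $C_1\sqrt p\,\nu_{k+2}\le\nu_{k+1}/2$ for $k\le k_0$. Therefore

$$\frac{d_k}{\nu_{k+1}}\le\frac12\,\frac{d_{k+1}}{\nu_{k+2}}+C .$$

Starting from $d_{k_0}/\nu_{k_0+1}\le\sqrt n$ and iterating downwards, we obtain $d_k\le C\nu_{k+1}$ for $k=1,2$. ∎

Theorem 4.1 is the endpoint case of the next proposition.

**Proposition A.3.** *If $n\ge Cp\log(en)$, then for all $t,t'\in[0,\pi/2]$ and all Borel sets $E$,*

$$P_{t'}(E)\le C\big(P_t(E)+p/n\big)^c,\qquad d_{\rm TV}(P_t,P_{t'})\le C\big(|t-t'|+p/n\big).$$

*Proof.* Put $\Delta=(p/n)^{1/8}$. Call a random variable *tame* if its absolute value is at most $R_1+R_2$, where $\|R_1\|_j\le Cj$ for $1\le j\le2+\log n$ and $\|R_2\|_1\le C\Delta$.

*Step 1: localization.* Fix a small constant $\eta>0$. Let $\mathcal E$ be the event that the first and second empirical moments of $(y,\epsilon)$ are within $\eta$ of their expectations. Let $\mathcal G$ be the open set of values of $\mathcal T$ with $\|W/n-I\|_{\rm op}<\eta$ and $|\hat\beta-\beta|<\eta$. By Chebyshev's inequality and (B.1),

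$$\mathbb P(\mathcal E^c)+P_t(\mathcal G^c)\le Cp/n. \tag{A.2}$$

Take a smooth function $\varphi$ with values in $[0,1]$ and compact support in $\mathcal G$. Set
$$\Phi=1_{\mathcal E}\,\varphi(\mathcal T(\mathbf X,\mathbf y_t)),\qquad F(t)=\mathbb E\Phi .$$
Then $\Phi$ is symmetric and invariant. Moreover $F'(t)=\mathbb E\langle\mathbf v,\nabla_{\mathbf u}\Phi\rangle$, where the factor $1_{\mathcal E}$ is not differentiated. We work on $\mathcal E$ from now on.

*Step 2: moving the derivative to the design.* Decompose $\mathbf v=\Omega\mathbf u+\alpha\tilde{\mathbf u}+\bar v\mathbf 1$, where

$$\Omega=\frac{\tilde{\mathbf v}\tilde{\mathbf u}^T-\tilde{\mathbf u}\tilde{\mathbf v}^T}{|\tilde{\mathbf u}|^2},\qquad \alpha=\frac{\langle\tilde{\mathbf v},\tilde{\mathbf u}\rangle}{|\tilde{\mathbf u}|^2}.$$

The direction $\mathbf 1$ does not affect $\Phi$, and (3.2) handles $\Omega\mathbf u$. For the remaining direction, let $\hat{\mathbf u}=\tilde{\mathbf u}-\tilde{\mathbf X}W^{-1}\tilde{\mathbf X}^T\mathbf u$. On the support of $\Phi$ we have $|\hat{\mathbf u}|^2/n=1-|m|^2+O(\eta)\ge c_1>0$.

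Let $\chi$ be a Lipschitz cutoff in $|\hat{\mathbf u}|^2/n$ and the extreme eigenvalues of $W/n$. Choose it to equal 1 when these eigenvalues lie in $[1/2,2]$ and $|\hat{\mathbf u}|^2/n\ge c_1$, and to vanish unless they lie in $[1/4,4]$ and $|\hat{\mathbf u}|^2/n\ge c_1/2$. Define

$$B=\chi\,\frac{\hat{\mathbf u}\,(\mathbf X^T\tilde{\mathbf u})^T}{\sqrt n\,|\hat{\mathbf u}|^2}.$$

Where $\chi=1$, we have $B^T\mathbf 1=0$, $B^T\tilde{\mathbf X}=0$ and $\sqrt n\,B^T\mathbf u=\mathbf X^T\tilde{\mathbf u}$. Hence $\langle\tilde{\mathbf u},\nabla_{\mathbf u}\Phi\rangle=\sqrt n\langle B,\nabla_{\mathbf X}\Phi\rangle$. Integrating by parts,

$$F'(t)=\mathbb E\big[\Phi\,\big(\delta(\sqrt n\,\alpha B)-\delta(\Omega\mathbf X)\big)\big]. \tag{A.3}$$

*Step 3: the first divergence is tame.* The field $B$ is bounded and is a $C$-Lipschitz function of $\mathbf X/\sqrt n$. It is an outer product of vectors in $\mathbb R^n$ and $\mathbb R^p$, so its differential has rank at most $n+p$. Thus $\|\nabla B\|_{\rm op}\le Cn^{-1/2}$ and $|\nabla B|\le C$. By Lemma B.5, $(\delta B)^2$ is tame.

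We also have $\sqrt n|\alpha|\le C(|A(uv)|+|A(v)|)$ and $\sqrt n|\nabla_{\mathbf X}\alpha|\le C$. By Lemma B.4,
$$\delta(\sqrt n\,\alpha B)=\sqrt n\,\alpha\,\delta B-\sqrt n\langle\nabla_{\mathbf X}\alpha,B\rangle$$
is tame.

*Step 4: expanding the second divergence.* Put $H(f,h)=n^{-1}\sum_{i\ne j}(f_ih_j-h_if_j)\langle s_i,x_j\rangle$. Direct differentiation gives

$$\frac{|\tilde{\mathbf u}|^2}n\,\delta(\Omega\mathbf X)=H(v,u)-\bar uH(v,1)-\bar vH(1,u)-\frac{n-2}n\langle\gamma,\mathbf X^T\tilde{\mathbf u}\rangle .$$

We have $\mathbb E[vs]=\gamma$ and $\mathbb E[ux]=m$, while $s$, $us$, $x$ and $vx$ are centered. Define

$$g=\langle vs-\gamma,m\rangle=\delta(vm),\qquad k(1,2)=\langle v_1s_1-\gamma,\,u_2x_2-m\rangle-\langle v_1x_1,u_2s_2\rangle .$$

The Hoeffding expansions are

$$\begin{aligned}
H(v,u)&=(n-1)\langle\gamma,m\rangle+\tfrac{n-1}{\sqrt n}A\big(g+\langle\gamma,ux\rangle\big)+U(k),\\
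H(v,1)&=\tfrac{n-1}{\sqrt n}A(\langle\gamma,x\rangle)+U(k'),\\
H(1,u)&=\tfrac{n-1}{\sqrt n}A(\langle s,m\rangle)+U(k''),\\
\langle\gamma,\mathbf X^T\tilde{\mathbf u}\rangle&=n\langle\gamma,m\rangle+\sqrt n\,A(\langle\gamma,ux\rangle)-A(u)A(\langle\gamma,x\rangle).
\end{aligned}$$

Here $k,k',k''$ are canonical with $L^2$ norms at most $C\sqrt p$. The leading terms in $\langle\gamma,m\rangle$ and $A(\langle\gamma,ux\rangle)$ cancel.

Each of $|\bar u|$, $|\bar v|$ and $\big|n/|\tilde{\mathbf u}|^2-1\big|$ is at most $Cn^{-1/2}(|A(u)|+|A(v)|+|A(u^2)|)$. Their products with a term $\sqrt nA(\cdot)$ are tame by Lemma B.4. Their products with a term $U(\cdot)$ have $L^1$ norm at most $C\sqrt{p/n}$. Therefore

$$\delta(\Omega\mathbf X)=\sum_ig_i+U(k)+\text{tame}. \tag{A.4}$$

*Step 5: the two large terms.* Write $k=k^\perp-k^0$, where $k^0(1,2)=\langle[\Pi(vx)]_1,u_2s_2\rangle$. The kernel $k^0$ is canonical and is bounded in $L^4$ by Lemma B.2(c), so $U(k^0)$ is tame.

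By (A.1), $vs-\gamma\perp\mathcal Q$. Hence $k^\perp$ is orthogonal to $\mathcal Q$ in row 1, and $\|k^\perp\|_w\le C\sqrt p$. Lemma A.2 gives
$$|\mathbb E[\Phi\,U(k^\perp)]|\le Cn\sqrt p\,d_2\le C\sqrt{p/n}.$$

Next apply Lemma A.1 with $b=vm$. By symmetry,

$$\mathbb E\Big[\Phi\sum_ig_i\Big]=-\frac n{n-1}\sum_{j=2}^4\mathbb E[\Phi\,U(\mathcal S_j)]-n\,\mathbb E[\Phi(\mathcal N+\mathcal R)].$$

Each $U(\mathcal S_j)$ is tame. The last term is at most $Cn\sqrt p\,(d_2+\nu_3)\le C\sqrt{p/n}$ in absolute value.

*Step 6: integration.* Put $Z=(F+\Delta)/2$. For a tame variable $R$, Hölder's inequality with $j=\log(e/Z)$ gives $\mathbb E[\Phi|R|]\le CZ\log(e/Z)$. Combining (A.3), (A.4) and Steps 3 and 5, we obtain

$$|Z'(t)|\le CZ(t)\log\big(e/Z(t)\big).$$

So $Z$ is $C$-Lipschitz, and $\log(e/Z)$ changes by at most a constant factor on $[0,\pi/2]$. This proves both claims for $F$. To finish, approximate $1_{E\cap\mathcal G}$ by functions $\varphi$ in $L^1(P_t+P_{t'})$ and use (A.2). ∎

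**Proof of Theorem 4.2.** Rescale $y$ so that $\sigma=1$. Since $r$ is orthogonal to the affine functions of $x$, Lemma B.2(b) gives $\|q\|_2^2=\mathbb E[r\langle x,q\rangle]\le C\|q\|_2$. By Lemma B.2(a), all moments of $q$, and hence of $\zeta$, are bounded.

Next, $\Gamma=\mathbb E[r^2xx^T]-\mathbb E[qq^T]$ and $|\operatorname{Cov}(r^2,x^TMx)|\le C|M|$ for every matrix $M$. Thus $|\Gamma-I|\le C$. At $t=0$, the function $\langle\theta,rx-q\rangle$ lies in $\mathcal Q$, and its coefficient of $ux$ is $\kappa\theta$. Lemma B.2(a) therefore gives $\Gamma\succeq cI$.

Write $S=(\bar x,W)$ and $\tau=W^{1/2}(\hat\beta-\beta)$. Under $P^{\sf lin}$, the vector $\tau$ is standard normal and independent of $S$. We identify the conditional Hermite coefficients of $\tau$ under $P$, and then pass to total variation.

*Step 1: a regular density.* Let $h$ be the density of the absolutely continuous part of $P$ with respect to $P^{\sf lin}$. Theorem 4.1 gives $P(h>L)\le CL^{-c}$ for $1\le L\le n/p$. It also shows that the singular part has mass $o(1)$.

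Start from $h1_{\{h\le n/p\}}$ and add, for each $S$, the nonnegative constant that makes its Gaussian integral in $\tau$ equal to one. This is possible because $S$ has the same law in both models. We obtain a function $f(S,\tau)$ with

$$d_{\rm TV}(P,fP^{\sf lin})\to0,\qquad \|f\|_{L^{1+c}(P^{\sf lin})}\le C. \tag{A.5}$$

Define symmetric tensors by

$$e^{\langle\xi,\tau\rangle-|\xi|^2/2}=\sum_k\langle H_k(\tau),\xi^{\otimes k}\rangle,\qquad e^{\langle\xi,\zeta\rangle+\xi^T(\Gamma-I)\xi/2}=\sum_k\langle a_k^*,\xi^{\otimes k}\rangle .$$

Let $a_k(S)$ be the conditional mean of $H_k(\tau)$ under $fP^{\sf lin}$, and put $e_k=a_k-a_k^*$.

If $|\Theta(S)|\le1$, then $\langle\Theta,H_k(\tau)\rangle$ has bounded moments of every order under $fP^{\sf lin}$. This follows from Gaussian hypercontractivity, Hölder's inequality and (A.5). Hence $\|a_k\|_j+\|a_k^*\|_j\le C_{j,k}$. We shall prove that $\|e_k\|_2\to0$ for every $k$.

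*Step 2: the lowest orders.* Let $T=n^{-1/2}\tilde{\mathbf X}^T\mathbf r=(W/n)^{1/2}\tau$. Under the true model, $\|T-A(rx)\|_j\le C_j\sqrt{p/n}$. Consider

$$Z_1=\langle\theta+A(h),T\rangle,\qquad Z_2=T^TMT-\operatorname{tr}(MW)/n .$$

Here $|\theta|\le1$, $M$ is symmetric with $|M|\le1$, and $h$ is now a centered, vector-valued polynomial in $x$ of degree at most two with $\|h\|_2\le1$.

Replacing $T$ by $A(rx)$, and $\operatorname{tr}(MW)/n$ by $\operatorname{tr}M$, changes these variables by $o(1)$ in $L^2$. In the resulting double sums, the off-diagonal parts are centered with bounded variance, and the diagonal parts have variance $O(p/n)$. So $Z_1$ and $Z_2$ are bounded in $L^2(P)$, and

$$\mathbb E_PZ_1=\mathbb E\langle h,q\rangle+o(1)=\mathbb E\langle\theta+A(h),a_1^*\rangle+o(1),$$
$$\mathbb E_PZ_2=\langle M,\mathbb E[r^2xx^T]-I\rangle+o(1)=2\,\mathbb E\langle M,a_2^*\rangle+o(1).$$

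Under $P^{\sf lin}$, (B.1) shows that $Z_1-\langle\theta+A(h),\tau\rangle$ and $Z_2-2\langle M,H_2(\tau)\rangle$ tend to zero in every $L^j$. By (A.5) and uniform integrability,

$$\mathbb E\langle\theta+A(h),e_1\rangle\to0,\qquad \mathbb E\langle M,e_2\rangle\to0,$$

uniformly in $\theta$, $h$ and $M$. In particular $\mathbb Ee_1\to0$ and $\mathbb Ee_2\to0$.

Write the first-order Hoeffding part of $e_1$ as $A(h^*)$. We have just shown that the projection of $h^*$ onto polynomials of degree at most two tends to zero. To bound the rest, apply Lemma A.2 in the model whose response is an independent random sign. It applies to each coordinate of $e_1(S)$ by approximation in $L^2$, and shows that the rest of $h^*$ has norm at most $Cn^{-1/2}\|e_1\|_2$. We conclude that

$$\text{the Hoeffding parts of $e_k$ of order less than $3-k$ tend to zero in $L^2$.} \tag{A.6}$$

*Step 3: splitting the sample.* Divide the rows into two groups of sizes $n_1,n_2$ differing by at most one. Let $w_i=\sqrt{n_i/n}$, and mark the statistics of group $i$ by a superscript $(i)$. Then

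$$\tau=R_1\tau^{(1)}+R_2\tau^{(2)}+\vartheta d,$$

where $R_i=W^{-1/2}(W^{(i)})^{1/2}$ and

$$d=\sqrt{\tfrac{n_1n_2}n}\,W^{-1/2}(\bar x^{(1)}-\bar x^{(2)}),\qquad \vartheta=\sqrt{\tfrac{n_1n_2}n}\,(\bar r^{(1)}-\bar r^{(2)}).$$

The matrices $R=(R_1,R_2,d)$ and $R_0=(w_1I,w_2I,0)$ have orthonormal rows. By (B.1), $\|R-R_0\|_{\rm op}\to0$ in probability. For $|\Theta(S)|\le1$, the difference

$$\big\langle\Theta,\ H_k(\tau)-H_k(w_1\tau^{(1)}+w_2\tau^{(2)})\big\rangle$$

is a polynomial in $(\tau^{(1)},\tau^{(2)},\vartheta)$. Since $H_k(R\,\cdot)=R^{\otimes k}H_k(\cdot)$, its standard Gaussian $L^2$ norm is at most $C_k\|R-R_0\|_{\rm op}$.

Viewed as a polynomial in $\vartheta$, it has coefficients that depend only on the least squares statistics of the two groups. They tend to zero in probability under the linear model. By (A.5) applied to the two independent groups, they also do so under the true model. Since $\vartheta$ is bounded in probability, the difference itself tends to zero in probability.

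By (A.5), we may evaluate its first term under $fP^{\sf lin}$, and its second term under the product of the corresponding measures for the two groups. Both terms are uniformly integrable there, so their expectations differ by $o(1)$. Taking the supremum over $\Theta$ gives

$$a_k=\mathbb E\Big[\sum_{j=0}^kw_1^jw_2^{k-j}\operatorname{Sym}\big(a_j^{(1)}\otimes a_{k-j}^{(2)}\big)\ \Big|\ S\Big]+o(1). \tag{A.7}$$

This holds in $L^1$, and then in $L^2$ because all moments are bounded. The tensors $a_k^*$ satisfy (A.7) exactly, since $\zeta=w_1\zeta^{(1)}+w_2\zeta^{(2)}$.

*Step 4: induction on the degree.* Let $\lambda_k<\infty$ be the supremum of $\limsup\|e_k\|_2$ over all sequences allowed in the theorem with the given $K$. This class of sequences is closed under halving $n$. Clearly $\lambda_0=0$. If $\lambda_j=0$ for all $j<k$, then (A.7) gives

$$\|e_k\|_2^2=\sum_{i=1}^2w_i^k\,\mathbb E\langle e_k,e_k^{(i)}\rangle+o(1).$$

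Conditioning on group $i$ multiplies the norm of the order-$j$ Hoeffding part of a symmetric function by $\big(\binom{n_i}j/\binom nj\big)^{1/2}\le w_i^j$. By (A.6), the right side is therefore at most
$$\sum_iw_i^3\,\|e_k\|_2\,\|e_k^{(i)}\|_2+o(1).$$
Thus $\lambda_k^2\le2^{-1/2}\lambda_k^2$, and $\lambda_k=0$.

*Step 5: total variation.* Let $f^*(S,\cdot)$ be the density of ${\sf N}(\zeta,\Gamma)$ with respect to ${\sf N}(0,I)$. By the bounds on $\Gamma$, its $L^{1+c}$ norm is at most $Ce^{C|\zeta|^2}$, after decreasing $c$ if necessary. So the $L^{1+c}$ norm of $(f-f^*)(S,\cdot)$ is bounded in probability. By Step 4, each of its Hermite components tends to zero in probability.

The path (3.1) fixes $S$ and replaces $\tau$ by $\tau\cos t+G\sin t$. Let $P^*$ be the target law, and let $P_t^*$ be its image under the same operation. Lemma B.6, applied conditionally on $S$, gives $d_{\rm TV}(P_t,P_t^*)\to0$ for each fixed $t>0$.

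Proposition A.3 gives $d_{\rm TV}(P,P_t)\le Ct+o(1)$. The formula for the Kullback–Leibler divergence between Gaussians gives $d_{\rm TV}(P^*,P_t^*)\le Ct$. Let $n\to\infty$ and then $t\to0$. ∎

**Proof of Corollary 4.3.** Since $\Gamma\succeq cI$, the function $a\mapsto\mathbb P(a+\Gamma^{1/2}G\in E)$ has third directional derivatives bounded by $C$, uniformly in $E$. Also $\mathbb E|q|^3\le C$. Replace the summands of $\zeta$ one at a time by Gaussian vectors with the same covariance. The total change in probability is at most $Cn^{-1/2}$. Since $\Gamma+\operatorname{Cov}(q)=\mathbb E[r^2xx^T]$, the claim follows from Theorem 4.2. ∎

**Proof of Proposition 4.4.** Independence gives $q=0$ and $\Gamma=\sigma^2I$. Let $T=n^{-1/2}\mathbf X^T\tilde{\mathbf y}$ and $Z=p^{-1/2}\sum_aT_a^3$. In both models the coordinates $T_a$ are independent given $\mathbf y$, and

$$\mathbb E[Z\mid\mathbf y]=\sqrt{\frac pn}\;\mathbb E[x_{11}^3]\;\frac1n\sum_i\tilde y_i^3 .$$

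Hence $\operatorname{Var}Z\le C(1+p/n^2)$ in both models. The mean of $Z$ is zero under $P^{\sf lin}$ and is of exact order $\sqrt{p/n}$ under $P$. By Cauchy–Schwarz,

$$(\mathbb E_PZ)^2\le2\,d_{\rm TV}(P,P^{\sf lin})\,\big(\mathbb E_PZ^2+\mathbb E_{P^{\sf lin}}Z^2\big),$$

which gives the lower bound. When $p/n\to\infty$, Chebyshev's inequality shows that thresholding $Z$ separates the two laws. ∎

## Appendix B. Auxiliary Lemmas

We use standard consequences of the log-Sobolev inequality [BGL14]. Lipschitz functions of $x$ are sub-Gaussian, and $\|f-\mathbb Ef\|_j\le C_j\|\nabla f\|_j$ for functions of $x$ and $j\ge2$. In particular, $\langle\theta,x\rangle$ and $\langle\theta,s\rangle$ have $L^j$ norms at most $C_j|\theta|$. The covariance bound for sub-Gaussian rows [Ver10, Theorem 5.39] gives, for $p\le n$,

$$\big\|\,\|W/n-I\|_{\rm op}\big\|_j+\|\bar x\|_j\le C_j\sqrt{p/n}. \tag{B.1}$$

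**Lemma B.1.** *The following hold conditionally on $\ell$, uniformly in $\ell$.*

*(a) The law of $x$ satisfies a Poincaré inequality with constant $C$, and $\mathbb E[xx^T\mid\ell]\preceq CI$.*

*(b) $\mathbb E[|x|^2f^2\mid\ell]\le Cp\,\mathbb E[f^2+|\nabla f|^2\mid\ell]$.*

*(c) $\mathbb E[(\delta b)^2\mid\ell]\le C\,\mathbb E[|b|^2+|\nabla b|^2\mid\ell]$.*

*Proof.* Let $\rho$ be the law of $x$. The conditional law is $\rho_\ell=e^{-L}\rho$, where $L$ is $K$-Lipschitz. Concentration and the identity $\int e^{-L}d\rho=1$ give $\rho(|L|>R)\le Ce^{-cR^2}$ and $\int e^{-2L}d\rho\le C$. The moment bound in (a) follows by Cauchy–Schwarz.

Applying (A1) to $h=fe^{-L/2}$ gives

$$\operatorname{Ent}_\rho(h^2)\le C\int(f^2+|\nabla f|^2)\,d\rho_\ell. \tag{B.2}$$

Since $\int e^{c|x|^2/p}d\rho\le2$, the variational formula for entropy gives (b).

For the Poincaré inequality, split a function at its median. It then suffices to bound $\mathcal D=\int|\nabla f|^2d\rho_\ell$ from below when $f\ge0$, $\int f^2d\rho_\ell=1$ and $\rho_\ell(f=0)\ge1/2$. We may assume $\mathcal D\le1$. Then (B.2) implies $\int_Ef^2d\rho_\ell\le C/\log(1/\rho(E))$ for every set $E$.

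We also have $\rho(f>M)\le e^RM^{-2}+Ce^{-cR^2}$ for all $R$. So $\int_{\{f>M\}}f^2d\rho_\ell\le1/2$ for a suitable constant $M$, and hence $\rho_\ell(f\ge1/2)\ge1/(4M^2)$. By Cauchy–Schwarz, both $\{f=0\}$ and $\{f\ge1/2\}$ have $\rho$-measure at least $c$.

For all large $R$, the function $\min(f,1)\min(1,(R+1-L)_+)$ therefore has $\rho$-variance at least $c$. The Poincaré inequality for $\rho$ gives $c\le C(e^R\mathcal D+e^{-cR^2})$. Taking $R$ to be a large constant yields $\mathcal D\ge c$.

Part (c) follows from $\|\nabla s\|_{\rm op}\le2K$ and Bochner's identity

$$\mathbb E[(\delta b)^2\mid\ell]=\mathbb E\big[\operatorname{tr}\big((\nabla b)^2\big)+b^T(\nabla s)b\ \big|\ \ell\big]. \tag{B.3}$$

For compactly supported smooth $b$, this identity is obtained by integrating by parts twice. It extends to Sobolev fields by approximation. ∎

**Lemma B.2.** *(a) Write $h\in\mathcal Q$ as $h=h_0(\ell)+h_1$, where*
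$$h_1=\langle a,x\rangle+u\langle a',x\rangle+\langle T,xx^T-I\rangle$$
*and $T$ is symmetric. Then $|a|+|a'|+|T|+\|h_0\|_2+\|h_1\|_j\le C_j\|h\|_2$ for $j\ge2$. The same holds for vector-valued $h$. Moreover, $\|\Pi f\|_w\le C\|f\|_w$.*

*(b) If $h\in\mathcal Q^p$, then $\langle x,h\rangle$ is within $C\|h\|_2$ of $\mathcal A$ in $L^2$. If $h$ is a polynomial in $x$, the approximant can be taken affine in $x$. Consequently, $\|\Pi(fx)\|_2\le C\|f\|_2$ whenever $f\perp\mathcal A$ and $fx\in L^2$.*

*(c) $\|\Pi(vx)\|_4\le C$.*

*Proof.* (a) Let $N=|a|+|a'|+|T|$. We have $\nabla h=a+ua'+2Tx$ and $|m|^2\le1-c$, so $cN\le\|\nabla h\|_2\le CN$. By Lemma B.1(c),
$$\|\nabla h\|_2^2=\mathbb E[h\,\delta\nabla h]\le CN\|h\|_2 .$$
Hence $N\le C\|h\|_2$. The moment inequalities above give $\|h_1\|_j\le C_jN$, and the bound on $h_0$ follows. Minkowski's inequality extends these bounds to vectors.

Finally, $\Pi f=\mathbb E[f\mid\ell]+h_1-\mathbb E[h_1\mid\ell]$ with $\|h_1\|_4\le C\|f\|_2$. This gives the weighted bound.

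(b) Expand each coordinate of $h$ as in (a). Then $\langle x,h\rangle$ is a sum of four terms:

- $\langle x,h_0\rangle$, which has norm at most $C\|h_0\|_2$ by Lemma B.1(a);
- a quadratic form $x^TMx$, which is within $C|M|$ of $\operatorname{tr}M$;
- a term $u\,x^TM'x$, which is within $C|M'|$ of $u\operatorname{tr}M'$;
- a cubic $\phi=\sum_ax_a\langle T_a,xx^T-I\rangle$.

Applying the Poincaré inequality twice shows that $\phi$ is within $C\|\nabla^2\phi\|_2\le C(\sum_a|T_a|^2)^{1/2}$ of an affine function. All these coefficients are at most $C\|h\|_2$ by (a). The last claim follows by testing $fx$ against $h\in\mathcal Q^p$.

(c) By (a) and (b), $\Pi(vx)-\mathbb E[vx\mid\ell]$ is bounded in $L^4$. By Lemma B.1(a), $|\mathbb E[vx\mid\ell]|^2\le C\,\mathbb E[v^2\mid\ell]$. ∎

**Lemma B.3.** *If $g\perp\mathcal Q$ and $\|g\|_w<\infty$, there is a field $b\perp\mathcal A$, linear in $g$, with $\delta b=g$ and $\|b\|_*\le C\|g\|_w$.*

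*Proof.* Since $\mathbb E[g\mid\ell]=0$, Lemma B.1(a) allows us to solve $\delta\nabla\phi=g$ for each $\ell$. The field $b^0=\nabla\phi$ satisfies $\mathbb E[|b^0|^2\mid\ell]\le C\,\mathbb E[g^2\mid\ell]$. Its derivative is symmetric, so (B.3) gives the same bound for $\nabla b^0$. Here we use that compactly supported smooth functions form a core for $\delta\nabla$ [BGL14].

Testing $g$ against $x$, $ux$ and $xx^T$ shows that $\mathbb Eb^0=\mathbb E[ub^0]=0$ and that $M=\mathbb E[b^0x^T]$ is antisymmetric. Bessel's inequality gives $|M|\le\|b^0\|_2$.

Take $b=b^0-Ms$. Since $\mathbb E[s\mid\ell]=0$ and $\mathbb E[sx^T]=I$, we have $b\perp\mathcal A$. By antisymmetry, $\delta(Ms)=s^TMs-\operatorname{tr}(M\nabla s)=0$. Finally, $\|Ms\|_*\le C|M|$. ∎

**Lemma B.4.** *If $k$ is canonical and $\|k\|_4\le C$, then $U(k)$ is tame. If $f$ is real-valued and $\|f\|_4\le C$, then $A(f)^2$ is tame.*

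*Proof.* Truncate $k$ at level $n^{1/8}$ and take the canonical parts of the two pieces. This gives $k=k_1+k_2$ with $\|k_1\|_\infty\le4n^{1/8}$, $\|k_1\|_2\le C$ and $\|k_2\|_2\le Cn^{-1/8}$. Thus $\|U(k_2)\|_2\le C\Delta$.

The inequality of [GLZ00, Theorem 3.3], combined with decoupling [dlPM95], implies

$$\|nU(k_1)\|_j\le C\big(jn\|k_1\|_2+(j^{3/2}\sqrt n+j^2)\|k_1\|_\infty\big).$$

Hence $\|U(k_1)\|_j\le Cj$ for $j\le n^{3/4}$.

For centered $f$, we have $A(f)^2=U(f\otimes f)+n^{-1}\sum_if_i^2$. The last average is within $Cn^{-1/2}$ of $\mathbb Ef^2$ in $L^2$. ∎

**Lemma B.5.** *Let $B$ be a Lipschitz field on $\mathbb R^{n\times p}$, possibly depending on the labels. Suppose that $|B|\le C$, $|\nabla B|\le C$ and $\|\nabla B\|_{\rm op}\le Cn^{-1/2}$. Then $\|\delta B\|_j\le C\sqrt j$ for $1\le j\le n$.*

*Proof.* Given the labels, $\mathbf X$ has a density $e^{-L}$ with $\|\nabla^2L\|_{\rm op}\le2K$. For $|\theta|\le c\sqrt n$, the map $\mathbf X\mapsto\mathbf X-\theta B$ is a bi-Lipschitz bijection. Changing variables and expanding to second order,

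$$1=\int e^{-L(\mathbf X-\theta B)}\det(I-\theta\nabla B)\,d\mathbf X\ \ge\ \mathbb E\big[e^{\theta\,\delta B-C\theta^2}\ \big|\ \ell_1,\dots,\ell_n\big].$$

Taking $\theta=\pm c\sqrt j$ gives the moment bound. ∎

**Lemma B.6.** *Let $g_n$ be bounded in $L^{1+c}$ of standard Gaussian measures of arbitrary dimensions. Suppose that each fixed Hermite component of $g_n$ tends to zero in $L^2$. Then $\|O_ag_n\|_1\to0$ for every $a>0$, where $(O_a)$ is the Ornstein–Uhlenbeck semigroup.*

*Proof.* By hypercontractivity, $O_{a_0}g_n$ is bounded in $L^2$ for some $a_0$. Expanding in Hermite polynomials, we see that $O_ag_n\to0$ in $L^2$ for all $a>a_0$.

The semigroup extends analytically to a sector around the positive axis, on which it acts by contractions of $L^{1+c}$. The angle of the sector depends only on $c$ [Ste70, Chapter III]. For any functions $\varphi_n$ with $|\varphi_n|\le1$, the maps $a\mapsto\mathbb E[\varphi_nO_ag_n]$ are thus analytic and uniformly bounded on this sector. They tend to zero for real $a>a_0$, so by Vitali's theorem they tend to zero throughout the sector. Choosing $\varphi_n$ to be the sign of $O_ag_n$ at the given $a$ completes the proof. ∎
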